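\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Hone}{$(\mathbf{H}_1)$}
\newcommand{\Htwo}{$(\mathbf{H}_2)$}
\newcommand{\Hnew}{$(\mathbf{H}_2')$}

\title{\LARGE \bf Finite-Time Stabilization in Hilbert Space, Uniformly over Monotone Nonlinearities: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the system $\dot y=Ay-F(y)+Bu$ in a Hilbert space, where $A$ generates a contraction semigroup and $B$ is bounded. Fenza, Labbadi and Ouzahra proved that the feedback $u=-\|B^*y\|^{-\mu}B^*y$ stabilizes a class of such systems in finite time when $BB^*$ is coercive. First, we replace coercivity by an integral condition on $(A,B)$. It is necessary and sufficient for this feedback to have a settling time bounded uniformly over all everywhere defined maximal monotone $F$ with $0\in F(0)$. The worst-case settling time is determined up to an absolute constant. If the condition fails, controls of a given amplitude cannot achieve such a bound, even when $F$ is known. Second, we give the exact condition when the settling time may depend on $F$, for initial states in $D(A)$. The two conditions coincide for sectorial generators. The converse statements rest on a construction of monotone maps that delay every admissible trajectory. Sharp thresholds follow for one-dimensional heat and Schr\"odinger equations with a vanishing actuator.
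\end{abstract}

\noindent\textbf{Keywords---} Finite-time stabilization; maximal monotone operators; settling time; heat equation.

\section{Introduction}
We ask how much actuation is needed to bring a nonlinear infinite-dimensional system to rest in finite time. The starting point is the work of Fenza, Labbadi and Ouzahra \cite{FLO}. They consider a contraction semigroup and a nonlinearity $f(y)y$ with $f\le0$, whose opposite is the sum of a maximal monotone map and a Lipschitz map. Assuming $\|B^*y\|^2\ge\beta\|y\|^2$, they show in \cite[Theorem 3.4]{FLO} that the feedback $u=-\|B^*y\|^{-\mu}B^*y$, $0<\mu<1$, has a settling time
\begin{equation}\label{old}
T\le \frac{\|y_0\|^{\mu}}{\mu\,\beta^{1-\mu/2}} .
\end{equation}
Neither the feedback nor this bound depends on the nonlinearity. However, the assumption forces $B$ to be onto, so a continuous actuator profile may not vanish even at one point.

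Later work keeps this restriction. Fixed-time stability and matched perturbations are treated in \cite{FLO2} under the same coercivity. In \cite{LRC} the drift is a general maximal monotone operator, and the full state is stabilized when the input operator is the identity. For a known linear heat equation much less actuation is needed \cite{CN,Xiang}, but those feedbacks are time-varying and are built from the model.

A related literature studies extinction for parabolic equations with degenerate absorption. Kondratiev and V\'eron \cite{KV} gave a sufficient condition in terms of ground state energies of Schr\"odinger operators, and it was developed in \cite{BHV}. Integral conditions on the least dissipation at a given norm appear in \cite[Proposition 2.1]{BS}; see also the abstract results of \cite{BD}. For damped Schr\"odinger equations, Carles and Gallo \cite{CG} combine the energy identity with a bound in a stronger norm. Our upper bounds use these two ideas and are short. The main new point is the converse: against the class of monotone nonlinearities, these energy conditions cannot be weakened. We know of no earlier result of this kind.

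The contributions are the following.
\begin{itemize}
\item Uniform settling time: for any contraction semigroup and any bounded $B$, condition \Hnew{} below is necessary and sufficient for a settling time bound that is uniform over the monotone class. The bound we give contains \eqref{old}. Up to an absolute constant, no control of the same size does better in the worst case (Theorem~\ref{main}).
\item Settling time depending on the nonlinearity: a second integral condition is necessary and sufficient for initial states in $D(A)$ (Theorem~\ref{second}). For sectorial $A$ it is equivalent to \Hnew{} (Corollary~\ref{sector}).
\item Applications: we compute the exact thresholds for one-dimensional heat and Schr\"odinger equations.
\end{itemize}
The nonlinearities used in the converse statements are not of the scalar form $f(y)y$. Necessity is not claimed for that subclass, and it is false for the single nonlinearity $F=0$ (Remark~\ref{linear}).

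\subsection*{Notations:}
\begin{itemize}
\item $\HH$ and $\UU$ are real Hilbert spaces. Both inner products are written $\langle\cdot,\cdot\rangle$, and both norms $\|\cdot\|$.
\item $\MM$ is the class of maximal monotone, possibly set-valued, operators $F$ on $\HH$ with $D(F)=\HH$ and $0\in F(0)$.
\item $C$ and $c$ are positive constants that may change from line to line.
\item We set $0^0=1$, $1/0=\infty$ and $1/\infty=0$.
\end{itemize}

\section{Problem Statement}
Consider the system
\begin{equation}\label{sys}
\dot y(t)\in Ay(t)-F(y(t))+Bu(t),\qquad y(0)=y_0 .
\end{equation}
Throughout, $A$ generates a contraction semigroup $S(t)$ on $\HH$, and $B:\UU\to\HH$ is linear, bounded and nonzero. Put $q(y)=-\langle Ay,y\rangle$, so that $q^{1/2}$ is a seminorm on $D(A)$. For $k>0$ let
\[
\Lambda(k)=\inf\{q(y)+k\|B^*y\|^2:\ y\in D(A),\ \|y\|=1\}.
\]
This function is nonnegative, nondecreasing and concave. Hence it is either positive everywhere or identically zero. We refer to the following assumptions.
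\begin{itemize}
\item[\Hone] $F=F_1+F_2$, where $F_1$ is maximal monotone with domain $\HH$ and $F_2$ is $\kappa$-Lipschitz. Moreover $0\in F(0)$, and $\langle\xi,y\rangle\ge0$ whenever $\xi\in F(y)$.
\item[\Htwo] $\|B^*y\|^2\ge\beta\|y\|^2$ on $\HH$, for some $\beta>0$.
\item[\Hnew] $\displaystyle\int_1^\infty\frac{dk}{k\Lambda(k)}<\infty$.
\end{itemize}

\begin{remark}
Assumption \Hone{} holds for the maps $F(y)=-f(y)y$ of \cite{FLO} and for all $F\in\MM$. Assumption \Htwo{} is the one made in \cite{FLO}. It gives $\Lambda(k)\ge\beta k$, whereas growth like $(\log k)^{1+\varepsilon}$ is enough for \Hnew.
\end{remark}

A \emph{trajectory} of an inclusion $\dot y\in Ay+\mathcal N(t,y)$ is a function $y(t)=S(t)y_0+\int_0^tS(t-s)g(s)\,ds$, with $g$ locally integrable and $g(t)\in\mathcal N(t,y(t))$ a.e. For $z\in D(A)$ and $s\le t$ it satisfies
\begin{equation}\label{basic}
\tfrac12\|y-z\|^2\Big|_s^t\le\int_s^t\langle Az+g,\,y-z\rangle .
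\end{equation}
This follows from $q\ge0$ for smooth data, and then by density.

We use the following facts from \cite[Chapter II]{Brezis}.
\begin{itemize}
\item Every monotone set has a maximal monotone extension. Continuous monotone maps on $\HH$ are maximal.
\item The sum of two maximal monotone operators is maximal if one of them has domain $\HH$.
\item A maximal monotone operator is onto if it is coercive, and locally bounded if its domain is $\HH$.
\item Its graph is strongly-weakly sequentially closed, and so is that of its extension to $L^2(0,T;\HH)$.
\end{itemize}

\section{Main Results}
\subsection{Finite-time stabilization with a uniform settling time}
Fix $\mu\in(0,1]$ and let $p=2-\mu$. We consider the feedback
\begin{equation}\label{fb}
u\in-K(B^*y),\qquad K(\xi)=\|\xi\|^{-\mu}\xi\quad(\xi\ne0).
\end{equation}
If $\mu<1$, then $K(0)=0$ and \eqref{fb} is the feedback of \cite{FLO}. If $\mu=1$, then $K(0)$ is the closed unit ball. With $G(y)=BK(B^*y)$, the closed-loop system is
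\begin{equation}\label{cl}
\dot y\in Ay-F(y)-G(y),\qquad y(0)=y_0 .
\end{equation}
Its well-posedness is obtained essentially as in \cite{FLO}.

\begin{theorem}\label{wp}
Under \Hone, system \eqref{cl} has a unique trajectory for each $y_0\in\HH$, and it depends continuously on $y_0$. If $y_0\in D(A)$, it is a locally Lipschitz strong solution. If in addition $F\in\MM$, then $\dot y\in L^\infty(0,\infty;\HH)$.
\end{theorem}
\begin{proof}
The operator $G$ is the subdifferential of the continuous convex function $\|B^*y\|^p/p$. Hence $-A+F+G+\kappa I$ is maximal monotone with domain $D(A)$, and one may take $\kappa=0$ if $F\in\MM$. For $y_0\in D(A)$, a strong solution with the stated regularity is given by \cite[Theorems 3.1 and 3.17]{Brezis}. It is a trajectory because $F+G$ is locally bounded.

Applying \eqref{basic} to the difference of two trajectories gives $\|y(t)-\tilde y(t)\|\le e^{\kappa t}\|y_0-\tilde y_0\|$. So if $y_0^n\in D(A)$ tends to $y_0$, the solutions converge uniformly on $[0,T]$ to some $y$. Since $F+G$ is bounded near the compact set $y([0,T])$, a subsequence of the forcing terms converges weakly in $L^2(0,T;\HH)$. Closedness of the graph shows that $y$ is a trajectory.
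\end{proof}

Define the dissipation, its least value on a sphere, and the associated time:
\begin{gather*}
E(y)=q(y)+\|B^*y\|^p,\\
\Phi(s)=\inf_{y\in D(A),\,\|y\|=s}E(y),\qquad
\Theta(r)=\int_0^r\frac{s\,ds}{\Phi(s)} .
\end{gather*}
Since $E(ty)\le tE(y)$ for $0\le t\le1$, the function $\Phi$ is nondecreasing.

\begin{lemma}\label{equiv}
If \Hnew{} holds, then $\Theta(r)<\infty$ for all $r>0$. Otherwise $\int_0^r s\,ds/(\Phi(s)+s^2)=\infty$, and so $\Theta(r)=\infty$, for all $r>0$.
\end{lemma}
\begin{proof}
For $0\le b\le\|B\|$ we have
\[
(\|B\|s)^{-\mu}b^2\le s^{-\mu}b^p\le1+s^{-2\mu/p}b^2 .
\]
Taking $b=\|B^*\phi\|$ with $\|\phi\|=1$, we obtain
\[
\Lambda\big((\|B\|s)^{-\mu}\big)\le s^{-2}\Phi(s)\le1+\Lambda(s^{-2\mu/p}).
\]
The first claim follows by a change of variables. If the integral in the second claim is finite, then $\int_1^\infty dk/(k(2+\Lambda(k)))<\infty$. Thus $\Lambda(k)\to\infty$, and \Hnew{} holds.
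\end{proof}

To compare \eqref{fb} with other controls of the same size, we call \emph{admissible} any trajectory of
\begin{equation}\label{adm}
\dot y\in Ay-F(y)+\{Bu:\ \|u\|\le\|B^*y\|^{1-\mu}\}.
\end{equation}
The trajectories of \eqref{cl} are admissible. When $\mu=1$, so are those of \eqref{sys} for every control with $\|u(t)\|\le1$.

Our first main result reads as follows.

\begin{theorem}\label{main}
There is an absolute constant $c_0>0$ such that the following holds for all $A$, $B$ and $\mu\in(0,1]$ as above.
\begin{enumerate}
\item Assume \Hone{} and \Hnew. Then \eqref{cl} is globally finite-time stable. For every $y_0\in\HH$, the norm $\|y(t)\|$ is nonincreasing and the settling time satisfies
\[
T\le\Theta(\|y_0\|)<\infty .
\]
\item Let $r>0$ and $0<T<c_0\Theta(r)$. There are a monotone Lipschitz map $F$ with $F(0)=0$, and $y_0\in D(A)$ with $\|y_0\|=r$, such that no admissible trajectory from $y_0$ reaches zero by time $T$.
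\item Assume that \Hnew{} fails, and let $r,\rho,T>0$. There are $F$ and $y_0$ of the kind described in 2) such that no control with $\|u(t)\|\le\rho$ steers \eqref{sys} from $y_0$ to zero by time $T$.
\end{enumerate}
In particular, the settling time of \eqref{cl} is bounded uniformly over $F\in\MM$ and $\|y_0\|\le r$ if and only if \Hnew{} holds.
\end{theorem}

The lower bounds come from the next proposition, which is proved in Section~\ref{constr}. Set
\[
\lambda=0.9,\qquad N=2000,\qquad\delta=\lambda^N .
\]

\begin{proposition}\label{key}
Let $r>0$ and $1\le J\le\infty$. For $0\le i<J$, let $x_i\in D(A)$ and $\tau_i\in(0,\infty)$ satisfy
\begin{equation}\label{data}
\|x_i\|=r\delta^i,\qquad \tau_iE(x_i)\le\|x_i\|^2 .
\end{equation}
If $J=\infty$, assume also that $Ax_i\to0$ and $\sum\tau_i=\infty$. Then there is $F\in\MM$ such that no admissible trajectory from $x_0$ reaches zero before time $c_1\sum\tau_i$, where $c_1>0$ is absolute. The operator $F$ is a Lipschitz map if $J<\infty$, and a continuous map if $\mu<1$.
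\end{proposition}

We first deduce Theorem~\ref{main}.

\begin{proof}
1) For $y_0\in D(A)$, the sign condition in \Hone{} gives
\begin{equation}\label{energy}
\tfrac12\tfrac{d}{dt}\|y\|^2\le-E(y)\le-\Phi(\|y\|)\quad\text{a.e.}
\end{equation}
Hence $t\le\Theta(\|y_0\|)-\Theta(\|y(t)\|)$ as long as $y(t)\neq0$. By Lemma~\ref{equiv}, $\Theta$ is finite and continuous. The claim extends to $y_0\in\HH$ by Theorem~\ref{wp}.

2) Put $r_i=r\delta^i$. Since $\Phi$ is nondecreasing,
\begin{equation}\label{discrete}
\delta^2\Theta(r)\le\sum_{i\ge1}\frac{r_i^2}{\Phi(r_i)} .
\end{equation}
Let $c_0=c_1\delta^2$. We can choose $J<\infty$ and $0<\tau_i<r_i^2/\Phi(r_i)$ with $c_1\sum_{i<J}\tau_i>T$. The definition of $\Phi$ provides vectors $x_i$ satisfying \eqref{data}, and Proposition~\ref{key} applies.

3) Replacing $B$ by $\rho B$ turns $\Lambda(k)$ into $\Lambda(\rho^2k)$, so \Hnew{} still fails. Apply 2) to $(A,\rho B)$ with $\mu=1$, noting that $\Theta(r)=\infty$ by Lemma~\ref{equiv}.

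The last assertion follows from 1), 2) and Lemma~\ref{equiv}.
\end{proof}

\begin{remark}
Under \Htwo{} we have $\Phi(s)\ge\beta^{p/2}s^p$, and part 1) gives \eqref{old}. The theorem also shows when coercivity is really needed.

If $q(y)\le C\|y\|^2$, for instance if $A$ is skew-adjoint or bounded, then $\Lambda$ is bounded unless \Htwo{} holds. So \Hnew{} and \Htwo{} are equivalent in that case.

For any $A$, a bound $T\le C\|y_0\|^\mu$ that is uniform over $\MM$ forces \Htwo. Indeed, part 2) and $\Theta(r)\ge r^2/(2\Phi(r))$ give $r^\mu q(\phi)+\|B^*\phi\|^p\ge c$ for unit vectors $\phi\in D(A)$, and one lets $r\to0$.
\end{remark}

\subsection{Monotone nonlinearities that delay all admissible trajectories}\label{constr}
We now prove Proposition~\ref{key}. The vectors $x_i$ dissipate little, but their directions are unrelated. We join them by a slowly turning sequence $z_m\to0$ and build $F$ from three monotone terms. The first compensates $A$ at the points $z_m$. The second forces the state to pass near each $z_m$. The third is a friction that absorbs the control. In this subsection, $C$ and $c$ are absolute constants.

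\begin{proof}
\emph{Step 1: the points $z_m$.}
Put $\psi_i=x_i/\|x_i\|$ and $v_i=\|x_i\|/\tau_i$, so that $E(x_i)\le\|x_i\|v_i$. Let $i_0=0$, and let $i_{n+1}$ be the least $i>i_n$ with $v_i\le2^{-N}v_{i_n}$, if there is one. If $J=\infty$, then $\liminf v_i=0$ because $\sum\tau_i=\infty$, so this selection does not stop. Changing signs, we may assume $\langle\psi_{i_n},\psi_{i_{n+1}}\rangle\ge0$, with $x_0$ unchanged.

Define unit vectors $\phi_m$ and weights $w_m$, starting from $\phi_0=\psi_0$ and $w_0=v_0$. For each selected index $i_n$ with $n\ge1$, the $N$ steps from $m=i_nN$ to $m=(i_n+1)N$ are \emph{turning steps}. During them:
\begin{itemize}
\item $\phi_m$ moves by equal angles along the shortest arc from $\psi_{i_{n-1}}$ to $\psi_{i_n}$;
\item $w_m$ starts from $v_{i_{n-1}}$ and is halved at each step, except that the last step ends at $v_{i_n}$.
\end{itemize}
At all other steps $\phi_m$ and $w_m$ do not change. Let $M=(J+1)N$. If $M<\infty$, redefine $w_m=0$ for $m>M$. In both cases $w_m$ is nonincreasing and tends to zero. Set
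\[
s_m=r\lambda^m,\qquad z_m=s_m\phi_m,\qquad\alpha_m=w_m-w_{m+1}.
\]

Let $\varepsilon=10^{-3}$. At a turning step, $\|\phi_{m+1}-\phi_m\|\le\pi/(2N)\le\varepsilon$ and $w_{m+1}\le\alpha_m$. Exchanging the order of summation, we get
\begin{equation}\label{turn}
\sum_{l\ge m}\alpha_l\|\phi_l-\phi_m\|
\le\sum_{l\ge m}w_{l+1}\|\phi_{l+1}-\phi_l\|\le\varepsilon w_m .
\end{equation}
If $i<J$ and $i_n$ is the last selected index not exceeding $i$, then
\begin{equation}\label{wv}
w_{(i+1)N}=v_{i_n}\le2^Nv_i .
\end{equation}

We claim that, for $m\le M$,
\begin{equation}\label{diss}
\|B^*z_m\|^p\le Cs_mw_m,\qquad\sum_{l=m}^M\frac{q(z_l)}{s_l}\le Cw_m .
\end{equation}
Each $\phi_l$ is a combination of at most two vectors $\psi_{i_n}$, with coefficients in $[0,1]$. If $\psi_{i_n}$ occurs in $\phi_l$ with a nonzero coefficient and $l\le M$, then $l\ge i_nN$ and $v_{i_n}\le2^Nw_l$. With $t=\lambda^{l-i_nN}\le1$ we have $s_l\psi_{i_n}=tx_{i_n}$, and therefore
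\[
\|B^*(s_l\psi_{i_n})\|^p\le s_lv_{i_n},\qquad q(s_l\psi_{i_n})\le t\,s_lv_{i_n}.
\]
This gives the first bound in \eqref{diss}. For the second, sum first over $l$, using $\sum t\le10$. Then sum over those $n$ that occur at some $l\in[m,M]$. The corresponding $v_{i_n}$ decrease geometrically, and the largest is at most $2^Nw_m$.

The same representation shows that $Az_m\to0$ if $J=\infty$.

\emph{Step 2: a monotone map that compensates $A$.}
Let $b_m=q(z_m)/s_m+\lambda^mw_m>0$ for $m\le M$, and $b_m=0$ for $m>M$. For $m\le M$ put
\[
\omega_m=30\sum_{l\ge m}(b_l+b_{l+1}),\qquad\zeta_m=Az_m+\omega_m\phi_m .
\]
By \eqref{diss}, $\omega_m\le Cw_m$. Hence $\zeta_m\to0$ if $J=\infty$. For $m<l\le M$,
\begin{align*}
\langle\omega_m\phi_m-\omega_l\phi_l,z_m-z_l\rangle
&\ge(\omega_m-\omega_l)(s_m-s_l)\\
&\ge3s_m(b_m+b_l),
\end{align*}
while $q(z_m-z_l)\le2s_m(b_m+b_l)$. Consequently
\begin{equation}\label{strict}
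\langle\zeta_m-\zeta_l,z_m-z_l\rangle\ge s_mb_m .
\end{equation}
Also $\langle\zeta_m,z_m\rangle\ge s_mb_m$. Let $\Gamma$ consist of $(0,0)$ and the pairs $(z_m,\zeta_m)$. We extend $\Gamma$ to a continuous monotone map.

For $t>0$, let $\vartheta(t)$ be the minimum of $1$ and
\[
\inf\frac{\langle\zeta-\zeta',z-z'\rangle}{\|\zeta-\zeta'\|^2},
\]
where the infimum is over distinct $(z,\zeta),(z',\zeta')\in\Gamma$ with $\max(\|\zeta\|,\|\zeta'\|)\ge t$. The function $\vartheta$ is nondecreasing. It is positive by \eqref{strict}, because the $\zeta_m$ are bounded and only finitely many have norm at least $t$.

Put $h(t)=t^{-1}\int_0^t\vartheta$ and $H(\zeta)=h(\|\zeta\|)\zeta$, with $H(0)=0$. Both $h$ and $(th)'$ are at most $\vartheta$, so $H$ is $\vartheta(t)$-Lipschitz on the closed ball of radius $t$. Hence the pairs $(\zeta,z-H\zeta)$, for $(z,\zeta)\in\Gamma$, form a monotone set. Let $P$ be a maximal monotone extension of it. Since $h$ is nondecreasing,
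\[
\langle H\zeta-H\zeta',\zeta-\zeta'\rangle\ge\tfrac12h(d/2)\,d^2,\qquad d=\|\zeta-\zeta'\| .
\]
Thus $P+H$ is maximal monotone and coercive, and so it is onto. Its inverse $F_a$ is monotone and defined on all of $\HH$. If $\zeta\in F_a(z)$ and $\zeta'\in F_a(z')$, then $h(d/2)\,d\le2\|z-z'\|$. So $F_a$ is single-valued and uniformly continuous. It is Lipschitz if $J<\infty$, because then $\inf\vartheta>0$. By construction,
\[
F_a(0)=0,\qquad F_a(z_m)=Az_m+\omega_m\phi_m .
\]

\emph{Step 3: a monotone guiding field.}
Let $\chi(t)=\min\{1,(5t-1)^+\}$ and $\nu_l(y)=\|y\|-\frac12\langle y,\phi_l\rangle$. Define
\[
F_b(y)=\sum_{l\ge0}\alpha_l\,\chi\Big(\frac{\nu_l(y)}{s_l}\Big)\Big(\frac{y}{\|y\|}-\frac{\phi_l}{2}\Big),\quad F_b(0)=0 .
\]
The $l$-th term is the gradient of a nondecreasing convex function of the convex function $\nu_l$, so it is monotone. It vanishes near the origin, is Lipschitz, and has norm at most $\frac32\alpha_l$. Hence $F_b$ is monotone and continuous, and it is Lipschitz if $J<\infty$.

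If $\|y\|\le2s_m$, the $l$-th term is zero unless $s_l<15s_m$, that is, unless $l\ge m-25$. Therefore
\begin{equation}\label{size}
\|F_b(y)\|\le\tfrac32w_{m-25}\quad\text{if }\|y\|\le2s_m,\ m\ge25 .
\end{equation}

Let $V_m$ be the closed ball with centre $z_m$ and radius $s_m/2$. We claim that
\begin{equation}\label{inward}
\langle F_b(y),y-z_m\rangle\ge0.07\,s_mw_m
\end{equation}
whenever $y\in\partial V_m$ and $\|y\|\ge0.8s_m$. Write $\|y\|=\varrho s_m$, so that $0.8\le\varrho\le1.5$. Then $\langle y,\phi_m\rangle=\frac12(\varrho^2+\frac34)s_m$, and
\[
\Big\langle\frac y{\|y\|}-\frac{\phi_m}2,\frac{y-z_m}{s_m}\Big\rangle
=\frac\varrho2-\frac3{8\varrho}+\frac5{16}-\frac{\varrho^2}4 .
\]
The right side is concave in $\varrho$, with values $0.08375$ and $0.25$ at the endpoints. So for every $l$,
\[
\Big\langle\frac y{\|y\|}-\frac{\phi_l}2,\frac{y-z_m}{s_m}\Big\rangle\ge0.08-\tfrac14\|\phi_l-\phi_m\| .
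\]
The nonzero terms with $l<m$ have $\|\phi_l-\phi_m\|\le25\varepsilon$, so their contribution is nonnegative. For $l\ge m$ we have $\nu_l(y)\ge0.4s_l$, so the cutoff equals $1$. Now \eqref{inward} follows from $\sum_{l\ge m}\alpha_l=w_m$ and \eqref{turn}.

\emph{Step 4: friction, and the definition of $F$.}
If $J<\infty$, choose $\eta>0$ with $\eta^p\le s_Mw_M$ and put $K_\eta(\xi)=\max(\|\xi\|,\eta)^{-\mu}\xi$. This map is monotone and Lipschitz. If $J=\infty$, put $\eta=0$ and $K_\eta=K$. For $\xi,\xi_0\in\UU$, $\|u\|\le\|\xi\|^{p-1}$ and $\sigma\in K_\eta(\xi)$, we have
\begin{equation}\label{fric}
\langle u-2\sigma,\xi-\xi_0\rangle\le9(\|\xi_0\|^p+\eta^p).
\end{equation}
Indeed, the left side is at most $\|\xi\|^{p-1}(3\|\xi_0\|-\|\xi\|)$ if $\|\xi\|\ge\eta$, and at most $3\eta^{p-1}(\eta+\|\xi_0\|)$ otherwise. Define
\[
F(y)=F_a(y)+LF_b(y)+2BK_\eta(B^*y),
\]
with $L>0$ to be chosen. Then $F\in\MM$, and it has the regularity stated in the proposition.

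Let $y$ be an admissible trajectory and $m\le M$. Monotonicity of $F_a$ gives
\[
\langle Az_m-F_a(y),y-z_m\rangle\le\omega_m\|y-z_m\| .
\]
We insert this in \eqref{basic}, and use \eqref{diss} and \eqref{fric} with $\xi=B^*y$, $\xi_0=B^*z_m$. On every time interval where $\|y-z_m\|\le s_m$ we obtain, in integrated form,
\begin{equation}\label{dist}
\tfrac12\tfrac d{dt}\|y-z_m\|^2\le C_1s_mw_m-L\langle F_b(y),y-z_m\rangle .
\end{equation}
The constant $C_1$ is absolute and does not depend on $L$. We fix $L=20C_1$.

\emph{Step 5: the trajectory visits every ball.}
Suppose that $y(0)=x_0=z_0$ and $y(T)=0$. Let $t_m$ be the first time at which $\|y\|=0.8s_m$, and let $t_{-1}=0$. These times increase and are less than $T$. We show by induction that $y(t)\in V_m$ on $[t_{m-1},t_m]$, for $m\le M$.

Assume $y(t_{m-1})\in V_m$, which is true for $m=0$. Suppose that $y(t)\notin V_m$ for some $t\in(t_{m-1},t_m]$, and let $t^*$ be the last time before $t$ with $y(t^*)\in V_m$. Then \eqref{inward} applies to $y(t^*)$. By continuity of $F_b$, the right side of \eqref{dist} is negative near $t^*$. So $y$ stays in $V_m$ just after $t^*$, which is a contradiction.

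At time $t_m$ we have $y\in V_m$ and $\|y\|=0.8s_m$. Hence $\langle y,\phi_m\rangle\ge0.695s_m$ and $\langle y,\phi_{m+1}\rangle\ge0.694s_m$. It follows that
\begin{align*}
\|y-z_{m+1}\|^2&\le(0.64-1.8\cdot0.694+0.81)s_m^2\\
&=0.2008\,s_m^2<s_{m+1}^2/4 .
\end{align*}
Thus $y(t_m)\in V_{m+1}$, and the induction continues.

\emph{Step 6: the time spent.}
Let $25\le m\le M$. The distance $\|y-z_m\|$ is at most $s_m/2$ at time $t_m$. It exceeds $3s_m/4$ at time $t_{m+12}$, because $0.8\lambda^{12}<1/4$. Integrate \eqref{dist} from $t_m$ until the distance first equals $3s_m/4$, and use \eqref{size}. This gives
\[
t_{m+12}-t_m\ge c\,s_m/w_{m-25}.
\]
For $m=(i+1)N+25$ with $i<J$, the right side is at least $c_1\|x_i\|/v_i=c_1\tau_i$, by \eqref{wv}. These time intervals are disjoint, so $T\ge c_1\sum\tau_i$.
\end{proof}

\subsection{Settling times that depend on the nonlinearity}
When \Hnew{} fails, each single system may still be stabilized in finite time. The criterion for this involves only states with $\|Ay\|\le1$. With $\inf\emptyset=\infty$, let
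\[
\Phi_A(s)=\inf\{E(y):\ y\in D(A),\ \|y\|=s,\ \|Ay\|\le1\}.
\]
Like $\Phi$, this function is nondecreasing.

\begin{theorem}\label{second}
Let $\mu\in(0,1]$. The following are equivalent.
\begin{itemize}
\item[(a)] $\int_0^1s\,ds/\Phi_A(s)<\infty$.
\item[(b)] For all $F\in\MM$ and $y_0\in D(A)$, the solution of \eqref{cl} is zero after a finite time.
\item[(c)] For all $F\in\MM$ and $y_0\in D(A)$, some admissible trajectory from $y_0$ reaches zero in finite time.
\end{itemize}
If $\mu<1$, the equivalence remains true when (b) and (c) are restricted to continuous single-valued $F\in\MM$.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). By Theorem~\ref{wp} and \eqref{energy}, $y$ and $\dot y$ are bounded on $(0,\infty)$. For a.e.\ $t$ write $\dot y=Ay-\xi-g$, with $\xi\in F(y)$ and $g\in G(y)$. Then $g$ is bounded, and $\langle\xi,y\rangle\le-\langle\dot y,y\rangle\le C$.

Choose $\varrho,C_F>0$ such that $F$ is bounded by $C_F$ on the closed ball of radius $\varrho$. Testing monotonicity against the points of this ball gives
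\[
\varrho\|\xi\|\le\langle\xi,y\rangle+C_F(\varrho+\|y\|).
\]
Hence $\|Ay(t)\|\le R$ a.e., for some $R\ge1$. It follows that $E(y)\ge E(y/R)\ge\Phi_A(\|y\|/R)$. By the first inequality in \eqref{energy}, the settling time is at most $\int_0^{\|y_0\|}s\,ds/\Phi_A(s/R)$, which is finite.

(b)$\Rightarrow$(c) holds because closed-loop trajectories are admissible.

(c)$\Rightarrow$(a). Suppose that (a) fails. As in \eqref{discrete}, every tail of the series $\sum\delta^{2i}/\Phi_A(\delta^i)$ diverges. If $\|x\|=\delta^i$ and $\|Ax\|\le1$, then $x'=\delta^nx$ satisfies
\[
\|x'\|=\delta^{i+n},\quad\|Ax'\|\le\delta^n,\quad\frac{\|x'\|^2}{E(x')}\ge\delta^n\frac{\|x\|^2}{E(x)} .
\]
So we can choose disjoint finite index sets $I_1,I_2,\dots$, and pairs $(x_i,\tau_i)$ satisfying \eqref{data} with $r=1$, such that $\|Ax_i\|\le\delta^n$ on $I_n$ and $\sum_{i\in I_n}\tau_i\ge1$. For the remaining indices take $x_i=\delta^i\psi$, with a fixed unit vector $\psi\in D(A)$, and $\tau_i$ small. Then $Ax_i\to0$ and $\sum\tau_i=\infty$. Proposition~\ref{key} gives an $F$ for which (c) fails, and this $F$ is continuous if $\mu<1$.
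\end{proof}

We call $A$ \emph{sectorial} if, for all $y,z\in D(A)$,
\[
|\langle Ay,z\rangle|^2\le C\,(q(y)+\|y\|^2)(q(z)+\|z\|^2).
\]
This holds in particular when $A$ is self-adjoint.

\begin{corollary}\label{sector}
Let $A$ be sectorial. For each $\mu\in(0,1]$, conditions (a), (b) and (c) are equivalent to \Hnew. Thus \eqref{cl} is globally finite-time stable on $\HH$ for every $F\in\MM$ if and only if \Hnew{} holds. If \Hnew{} fails, then for each $\rho>0$ there are $F\in\MM$ and $y_0\in D(A)$ such that no control with $\|u(t)\|\le\rho$ steers $y_0$ to zero in any finite time.
\end{corollary}
\begin{proof}
Since $\Phi_A\ge\Phi$, condition \Hnew{} implies (a). For the converse, let $0<s\le1$ and $e=\Phi(s)+s^2$. Testing with a fixed direction shows that $e\le Cs$. Pick $x\in D(A)$ with $\|x\|=s$ and $E(x)\le e$. For $h>0$, solve
\[
y+h(-Ay+g)=x,\qquad g\in G(y).
\]
Then $\|y\|\le s$ and $hE(y)=\langle x-y,y\rangle\le s^2$. The sector condition and Young's inequality give
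\begin{align*}
\|x-y\|^2&=h\big(\langle-Ay+g,x\rangle-E(y)\big)\\
&\le Ch\,(E(x)+s^2)\le C_2he .
\end{align*}
Take $h=s^2/(4C_2e)$. Then $\|y\|\ge s/2$ and $E(y)\le4C_2e$. Moreover $\|Ay\|\le s/h+\|g\|\le R$, with $R\ge1$ independent of $s$. Testing with $y/R$, we find
\[
\Phi_A\big(s/(2R)\big)\le4C_2(\Phi(s)+s^2).
\]
By Lemma~\ref{equiv}, (a) implies \Hnew. Stability on all of $\HH$ then comes from Theorem~\ref{main}. For the last assertion, apply the equivalence to $(A,\rho B)$ with $\mu=1$.
\end{proof}

\begin{remark}\label{linear}
Adding a monotone term can destroy finite-time stability. On $\ell^2$ let $A=\operatorname{diag}(-n)$ and $B=\operatorname{diag}(e^{-n})$, $n\ge1$, and let $\mu<1$.

Take first $F=0$, and suppose that a solution never vanishes. With $\sigma(t)=\int_0^t\|By\|^{-\mu}$ we have $y_n(t)=\exp(-nt-e^{-2n}\sigma(t))y_n(0)$. For $t\ge4/\mu$ this gives $\|By\|\le C\sigma^{-2/\mu}$. So $\dot\sigma\ge c\sigma^2$ and $\sigma$ blows up, a contradiction. Hence every solution vanishes in finite time.

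On the other hand, $\Lambda(k)\le2+\log k$ for $k\ge1$, so \Hnew{} fails. By Corollary~\ref{sector} and Theorem~\ref{second}, some continuous monotone $F$ with $F(0)=0$ produces a solution that never vanishes.
\end{remark}

\subsection{Application: Heat equation}
Let $\HH=\UU=L^2(0,1)$, let $A$ be the Dirichlet Laplacian, and let $Bu=\sqrt a\,u$, where $a\in L^\infty(0,1)$ is nonnegative and nonzero. This is the example of \cite{FLO}, where $a\ge c>0$ is required. Let $\ell(\sigma)$ be the measure of $\{a\le\sigma\}$.

A unit vector $y\in D(A)$ satisfies $\|y\|_\infty^2\le\|y'\|$. Either half of $\int y^2$ comes from $\{a>k^{-1/2}\}$, or $\ell(k^{-1/2})\|y'\|\ge1/2$. Hence
\[
1/\Lambda(k)\le2k^{-1/2}+4\ell(k^{-1/2})^2 .
\]
So \Hnew{} holds whenever
\begin{equation}\label{heat}
\int_0^1\ell(\sigma)^2\,\frac{d\sigma}{\sigma}<\infty .
\end{equation}
This integral was used in \cite{BS} as a sufficient condition for extinction under pointwise absorption.

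Suppose now that the sets $\{a\le\sigma\}$ are intervals. Testing with the first Dirichlet eigenfunction of $\{a\le1/k\}$ gives $\Lambda(k)\le1+\pi^2/\ell(1/k)^2$. Then \eqref{heat} is equivalent to \Hnew.

For $a(x)=\exp(-|x-\bar x|^{-\gamma})$, with $\bar x\in[0,1]$ and $\gamma>0$, we conclude as follows.
\begin{itemize}
\item If $\gamma<2$, the feedback \eqref{fb} stabilizes every initial state in finite time, for all $\mu\in(0,1]$ and all $F$ satisfying \Hone.
\item If $\gamma\ge2$, then for each bound on the control there are $F\in\MM$ and an initial state that cannot be steered to zero.
\end{itemize}

\subsection{Application: Schr\"odinger equation}
The two criteria can differ when $A$ is not sectorial. Let $\HH=\UU=L^2((-1,1);\mathbb C)$, viewed as a real space. Let $Ay=\mathrm{i}y''$ with Dirichlet conditions, and $Bu=|x|^\gamma u$ with $\gamma>0$. Here $q=0$ and $\Lambda=0$, so no settling time bound is uniform over $\MM$.

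Rescaling the inequality $\|y\|_{L^2(-1,1)}\le C(\|y''\|_{L^2(-2,2)}+\|y\|_{L^2(1,2)})$ gives, for $0<\varrho\le1/2$,
\[
\|y\|\le C\varrho^2\|Ay\|+C\varrho^{-\gamma}\|B^*y\| .
\]
If $\|y\|=s$ is small and $\|Ay\|\le1$, the choice $\varrho=c\sqrt s$ yields $\|B^*y\|\ge cs^{1+\gamma/2}$. A bump of width $C\sqrt s$ at the origin attains this order. So $\Phi_A(s)$ is comparable to $s^{(2-\mu)(1+\gamma/2)}$ near zero.

By Theorem~\ref{second}, the feedback \eqref{fb} brings every $y_0\in D(A)$ to zero in finite time, for every $F\in\MM$, if and only if
\[
\mu>\frac{2\gamma}{2+\gamma}.
\]

\section{Conclusions}
For contraction semigroups and bounded control operators, the coercivity assumed in \cite{FLO} can be replaced by \Hnew. No weaker condition gives a settling time that is uniform over monotone nonlinearities, and the worst-case time is $\Theta$ up to an absolute constant. We have made no attempt to optimize that constant. If the time may depend on the nonlinearity, the exact condition for initial states in $D(A)$ is given by Theorem~\ref{second}.

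Two questions are left open. The first is the exact non-uniform condition for all initial states in $\HH$ when $A$ is not sectorial. The second is the extension to unbounded control operators.

\begin{thebibliography}{99}
\bibitem{BD} Y. Belaud and J. I. D\'{\i}az. Abstract results on the finite extinction time property: application to a singular parabolic equation. \emph{J. Convex Anal.}, 17:827--860, 2010.

\bibitem{BHV} Y. Belaud, B. Helffer, and L. V\'eron. Long-time vanishing properties of solutions of some semilinear parabolic equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 18:43--68, 2001.

\bibitem{BS} Y. Belaud and A. Shishkov. Extinction of solutions of semilinear higher order parabolic equations with degenerate absorption potential. arXiv:0903.4351, 2009.

\bibitem{Brezis} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

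\bibitem{CG} R. Carles and C. Gallo. Finite time extinction by nonlinear damping for the Schr\"odinger equation. \emph{Comm. Partial Differential Equations}, 36:961--975, 2011.

\bibitem{CN} J.-M. Coron and H.-M. Nguyen. Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach. \emph{Arch. Ration. Mech. Anal.}, 225:993--1023, 2017.

\bibitem{FLO} K. Fenza, M. Labbadi, and M. Ouzahra. Finite-time stabilization of a class of nonlinear systems in Hilbert space. arXiv:2509.02212, 2025.

\bibitem{FLO2} K. Fenza, M. Labbadi, and M. Ouzahra. On finite- and fixed-time stabilization of abstract nonlinear systems with well-posedness guarantees. arXiv:2509.14376, 2025.

\bibitem{KV} V. A. Kondratiev and L. V\'eron. Asymptotic behaviour of solutions of some nonlinear parabolic or elliptic equations. \emph{Asymptot. Anal.}, 14:117--156, 1997.

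\bibitem{LRC} M. Labbadi, C. Roman, and Y. Chitour. On robust fixed-time stabilization of the Cauchy problem in Hilbert spaces. arXiv:2601.08335, 2026.

\bibitem{Xiang} S. Xiang. Quantitative rapid and finite time stabilization of the heat equation. \emph{ESAIM Control Optim. Calc. Var.}, 30:40, 2024.
\end{thebibliography}

\end{document}
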